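\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Heisenberg-Limited Verification of Interruptible Quantum Devices with Arbitrary Two-Qubit Gates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Yan, Jiang and Yu showed that an $n$-qubit, $d$-layer device that can be stopped after any layer can be reconstructed efficiently, if its gates are noiseless and belong to a known finite set. We remove the finite gate set. For arbitrary noiseless one- and two-qubit gates on unknown pairs, an ancilla-free polynomial-time algorithm recovers all layers to total diamond error $\epsilon$, with probability $1-\delta$, from $O(nd^4\epsilon^{-1}\log(nd/\delta))$ runs. It runs the device only forwards, and feeds the output of one run into the next. For $d\ge4$ and small $\epsilon$, $\Omega(nd^2/\epsilon)$ runs are necessary. For finite gate sets with separation $\gamma$, the same algorithm lowers the earlier factor $\gamma^{-2}$ to the optimal $\gamma^{-1}$. We also learn noisy layers to accuracy below the noise level, when the gate noise is small compared with the inverse light-cone volume and preparation and measurement are exact. Finally, for noiseless devices with known sparse connectivity and an unrestricted verifier, learning every prefix to error $\epsilon\le1/(nd^5)$ takes $\widetilde\Theta(nd/\epsilon)$ runs when $d\ge4$.
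\end{abstract}

\section{Introduction}
The most complete test of a quantum processor is to recover, gate by gate, the computation it performs. With black-box access this soon becomes infeasible. Constant-depth circuits can be learned to diamond error $\epsilon$ from $O(n^2\epsilon^{-2}\log n)$ samples, but logarithmic depth already requires exponentially many queries~\cite{HLB,ZLK}.

Li, Yan, Jiang and Yu~\cite{LYJY} avoid this barrier by letting the verifier stop the device after a chosen layer. Their main theorem assumes a known finite gate set whose local configurations are separated by $\gamma$. It reconstructs the circuit with $O(d\gamma^{-2}\log(nd/\delta))$ queries. To expose layer $k$, it cancels the first $k-1$ layers with the inverse of their reconstruction. Finiteness is what makes this cancellation exact.

Physical gates, however, come from analog pulses, and a miscalibrated gate belongs to no list fixed in advance. Continuous gate sets and noise are the two theoretical problems left open in~\cite{LYJY}, whose simulations with continuous gates lose accuracy from layer to layer.

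\textit{Can a deep interruptible device be reconstructed efficiently when none of its layers can be learned exactly?}

The obstacle is feedback. An imperfect inverse corrupts the estimate of the next layer, which then becomes part of the inverse. Moreover, the residual error has been conjugated by a deep circuit and need not be local. We measure the residual in a separate experiment and subtract its effect. A partial Pauli twirl damps its nonlocal part, so that all gates of a layer can be amplified coherently at once.

\subsection*{Key Contribution}
\begin{itemize}
\item We reconstruct noiseless circuits of any depth, with arbitrary gates and unknown layout, to total error $\epsilon$ using $O(nd^4\epsilon^{-1}\log(nd/\delta))$ queries (Theorem~\ref{thm:main}(a)). The dependence on $n$ and $\epsilon$ is optimal up to the logarithm (Theorem~\ref{thm:lower}).
\item On lattices of fixed dimension, the logarithmic dependence on $n$ in~\cite{LYJY} survives for continuous gates: local accuracy $\eta$ costs $\mathrm{poly}(d)\,\eta^{-1}\log(n/\delta)$ queries (Theorem~\ref{thm:main}(b)).
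\item For the gate sets of~\cite{LYJY}, coherent repetition reduces the cost to $O(d\gamma^{-1}\log(nd/\delta))$ queries (Theorem~\ref{thm:main}(c)). Up to the logarithm, this is optimal in the worst case over gate sets.
\item With one query per experiment, as in~\cite{LYJY}, and exact preparation and measurement, we learn weakly noisy layers to arbitrary accuracy (Theorem~\ref{thm:noise}).
\item For known sparse connectivity and high precision, we determine the query complexity in $n$, $d$ and $\epsilon$ together, up to logarithms (Theorems~\ref{thm:lower} and~\ref{thm:opt}). This last upper bound does not limit the verifier's own resources.
\end{itemize}

\section{Circuit Reconstruction}
\subsection{Layered Interruptible Circuits}
\paragraph{Layered circuits}
Let $n\ge2$. A \emph{layer} is a unitary $U=\bigotimes_{s\in\mathcal S}g_s$, where $\mathcal S$ partitions $[n]$ into \emph{blocks} of one or two qubits. The device consists of layers $U_1,\dots,U_d$, and its prefixes are $V_k=U_k\cdots U_1$. The partitions and the gates are unknown. Hats denote estimates, with $\hat V_k=\hat U_k\cdots\hat U_1$ and $V_0=\hat V_0=I$.

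\paragraph{Interruptible circuits}
In a \emph{query}, the verifier chooses $k$ classically and applies $V_k$ to $n$ of its qubits. It may pass the output to a later query. The algorithm of~\cite{LYJY} does not use this option, and neither does our Theorem~\ref{thm:noise}. There are no inverse or controlled queries. A layer of the device or of the verifier takes time at most $t$.

\paragraph{Light cones and separation}
Given a qubit $j$ and a depth $k$, let $\Lambda_k=\{j\}$, and let $\Lambda_{l-1}$ be the union of the blocks of $U_l$ that meet $\Lambda_l$. We write $L$ for a known upper bound on $\sum_{l=1}^k|\Lambda_l|$ over all $j,k$. One can always take $L=nd$. For nearest-neighbour gates in $r$ dimensions, $L=O(d^{r+1})$.

A finite gate set $G$ is \emph{$\gamma$-separated} if the four-qubit reduced Choi matrices of layers over $G$, taken on two qubits and their reference copies, are pairwise equal or at trace distance at least $\gamma$. This is the hypothesis of~\cite{LYJY}.

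\paragraph{Notation}
We write $\nm{A}$ for the operator norm, $\nm{A}_p=(2^{-n}\Tr|A|^p)^{1/p}$, and $\ip AB=2^{-n}\Tr A^\dagger B$. The letters $P,Q,R,S$ denote Pauli strings, and $|P|$ is the weight of $P$. For $a\in[0,\infty)^n$ put
\[
|a|_2=\Big(\frac1n\sum_ja_j^2\Big)^{1/2},\qquad |a|_\infty=\max_ja_j,\qquad a(P)=\sum_{j\in\supp P}a_j .
\]
The notation $\lesssim$ hides absolute constants, and $c$ is a sufficiently small absolute constant. The Pauli transfer entries of a unitary $W$ are $W[Q,P]=\ip{Q}{W^\dagger PW}\in[-1,1]$. They compose as
\begin{equation}\label{eq:comp}
(W_1W_2)[Q,P]=\sum_RW_2[Q,R]\,W_1[R,P].
\end{equation}
The reduced Choi matrix on a pair is $\frac1{16}\sum W[Q,P]\,P\otimes Q^{\mathsf T}$, summed over strings on that pair.

The \emph{global error} is $D(U,U')=\min_\phi\nm{U-e^{i\phi}U'}$. The diamond distance lies between $D$ and $2D$~\cite{HKOT}. The \emph{total error} $\sum_kD(U_k,\hat U_k)$ bounds the global error of every segment of the circuit. The \emph{local error} is the vector
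\[
e_j(U,U')=\max_{\supp P=\{j\}}\nm{U^\dagger PU-U'^\dagger PU'}=\max_{\supp P=\{j\}}\nm{[P,UU'^\dagger]}.
\]

\begin{lemma}[From local to global error]\label{lm:global}
Let $W=UU'^\dagger$ and $e=e(U,U')$. For every operator $O$,
\[
D(U,U')\le2n|e|_2,\qquad \min_\phi\nm{W-e^{i\phi}I}_4\le3\sqrt n\,|e|_2,\qquad \nm{[O,W]}\le2|e|_\infty|\supp O|\,\nm O .
\]
\end{lemma}
\begin{proof}
The maps $M\mapsto(M+PMP)/2$ commute and contract all our norms. Let $\mathcal T_j$ be the composition of the maps for $P=X_j$ and $P=Z_j$. Apply these maps to $W$ one at a time. Each of the two steps at $j$ changes the current operator by at most $e_j/2$ in operator norm. After the steps in $\supp O$ the result commutes with $O$, which gives the third bound. After all steps it is $zI$ with $z=2^{-n}\Tr W$, so $\nm{W-zI}\le\sum_je_j\le n|e|_2$.

The inequality of Ball, Carlen and Lieb~\cite{BCL} states that
$\big(\tfrac12\nm{A+B}_4^4+\tfrac12\nm{A-B}_4^4\big)^{1/2}\le\nm A_4^2+3\nm B_4^2$.
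For $A,B=(M\pm PMP)/2$, the left side is $\nm M_4^2$. Iterating from $M=W-zI$, as for martingales~\cite{RX}, gives $\nm{W-zI}_4^2\le\frac32\sum_je_j^2$. In either norm, $1-|z|$ is at most the norm of $W-zI$. Replacing $z$ by its phase therefore costs at most a factor of two.
\end{proof}

\subsection{Reconstruct multi-layer circuits through an imperfect echo}
Call $E_k=V_k\hat V_k^\dagger$ the \emph{echo}. With $W_k=U_k\hat U_k^\dagger$, it satisfies $E_k=(U_kE_{k-1}U_k^\dagger)W_k$. In particular, $\nm{[O,E_k]}\le\nm{[U_k^\dagger OU_k,E_{k-1}]}+\nm{[O,W_k]}$. If $|e(U_l,\hat U_l)|_q\le\eta$ for all $l\le k$, then induction and Lemma~\ref{lm:global} give
\begin{align}
\min_\phi\nm{E_k-e^{i\phi}I}_4&\le3d\sqrt n\,\eta &&(q=2),\label{eq:echo2}\\
\nm{[O,E_k]}&\le2\eta L\,|\supp O|\,\nm O &&(q=\infty).\label{eq:echoinf}
\end{align}

Write $E=E_{k-1}$ and $U=U_k$. One query implements either $E$ or $UE$. The algorithm of~\cite{LYJY} measures only $UE$. We also measure $E$, which plays the role of the reference experiment in interleaved benchmarking~\cite{Mag}. Given a provisional layer $\tilde U$, define
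\begin{equation}\label{eq:y}
y[Q,P]=\tilde U[Q,P]+(UE)[Q,P]-(\tilde UE)[Q,P].
\end{equation}
If $\supp P=\{j\}$, then
\begin{equation}\label{eq:bias}
\big|y[Q,P]-U[Q,P]\big|=\big|\ip{EQE^\dagger-Q}{U^\dagger PU-\tilde U^\dagger P\tilde U}\big|\le\nm{EQE^\dagger-Q}_2\;e_j(U,\tilde U).
\end{equation}
The echo error now multiplies the provisional error, so it can be removed by iteration.

\subsection{Damping nonlocal errors using partial twirls}
Draw a Pauli string $S$ independently on each qubit: take $I$ with probability $1/2$, and otherwise take a uniform element of $\{I,X,Y,Z\}$. Then $\E\,SRS=2^{-|R|}R$. Define
\[
\Phi_W(O)=\E\,(SWS)^\dagger O\,(SWS).
\]
This map contracts $\nm\cdot_2$, and its adjoint is $\Phi_{W^\dagger}$. Since $SPS=\pm P$ and these signs are multiplicative in $P$,
\begin{equation}\label{eq:twirl}
\ip Q{\Phi_WP}=2^{-|QP|}\,W[Q,P].
\end{equation}
Low-weight entries are thus only rescaled by known constants. We call $a\in[0,\infty)^n$ a \emph{profile} of $W$ if
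\[
\nm{\Phi_WP-P}_2\le a(P)\quad\text{and}\quad\nm{\Phi_{W^\dagger}P-P}_2\le a(P)\qquad\text{for all }P .
\]
For example, $e(W,I)$ is a profile. Without the twirl, an error of size $f$ can disturb every qubit by $f$. The next lemma gains a factor $\sqrt n$ on average, which is what makes our query count nearly linear in $n$.

\begin{lemma}[Profiles]\label{lm:profile}
(i) If $\min_\phi\nm{W-e^{i\phi}I}_4\le f$, then $W$ has a profile with $|a|_2\le f/\sqrt n+2f^2$.

(ii) If $a'$ and $a''$ are profiles of $E'=\tilde UE\tilde U^\dagger$ and $E''=UEU^\dagger$, then $a'+a''+e(U,\tilde U)$ is a profile of $F=UE\tilde U^\dagger$.
\end{lemma}
\begin{proof}
(i) Adjust the phase so that $W=I+A$ with $\nm A_4\le f$. Expand $A=\sum_Rx_RR$ and put $A_S=SAS$. By unitarity,
\[
\Phi_WP-P=[P,\E A_S]+\E\,A_S^\dagger[P,A_S],\qquad \E A_S=\sum_R2^{-|R|}x_RR .
\]
H\"older's inequality bounds the $2$-norm of the second term by $2f^2$. Only strings $R$ meeting $\supp P$ contribute to the first term. Hence $\nm{\Phi_WP-P}_2\le a(P)$ for
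\[
a_j=2\Big(\sum_{R:\,j\in\supp R}4^{-|R|}|x_R|^2\Big)^{1/2}+2f^2 .
\]
The same vector works for $W^\dagger$. Finally, $\sum_R|R|4^{-|R|}|x_R|^2\le\nm A_2^2/4\le f^2/4$.

(ii) Let $W=U\tilde U^\dagger$ and $e=e(U,\tilde U)$. Then $F=WE'=E''W$ and $\nm{[P,W]}\le e(P)$. So $F^\dagger PF$ is within $e(P)$ of $E'^\dagger PE'$, and $FPF^\dagger$ is within $e(P)$ of $E''PE''^\dagger$. Averaging over $S$ preserves both bounds.
\end{proof}

\section{Verification Algorithm}
\begin{theorem}[Reconstruction at the Heisenberg limit]\label{thm:main}
Consider a noiseless $n$-qubit, $d$-layer interruptible circuit with unknown layout, and let $\ell=\log(nd/\delta)$ with $0<\delta<1$. With probability at least $1-\delta$, \textsc{EchoMulti} returns layers $\hat U_1,\dots,\hat U_d$ with the following guarantees.
\begin{itemize}
\item[(a)] For arbitrary gates and $0<\epsilon\le1$, $O(nd^4\ell/\epsilon)$ queries give $\sum_kD(U_k,\hat U_k)\le\epsilon$.
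\item[(b)] For arbitrary gates and $0<\eta\le1/L$, $O(dL^2\ell/\eta)$ queries give $|e(U_k,\hat U_k)|_\infty\le\eta$ for all $k$.
\item[(c)] For a known $\gamma$-separated gate set $G$ with $\gamma\le1$, $O(d\ell/\gamma)$ queries give $\hat U_k=U_k$ up to phase for all $k$.
\end{itemize}
No ancillas are used. The execution time is $O(dt)$ per query, including the verifier's gates. The classical time is polynomial in $n$, the stated query bound and, in (c), $|G|$.
\end{theorem}

\begin{algorithm}[ht]
\caption{\textsc{EchoMulti}$(q,\beta,\eta,\delta)$}
\begin{algorithmic}[1]
\For{$k=1,\dots,d$}
\State Realize $E$ as $V_{k-1}\hat V_{k-1}^\dagger$ and $UE$ as $V_k\hat V_{k-1}^\dagger$
\State $\hat U_k\gets\textsc{EchoSingle}(q,\beta,\eta,\delta/d)$
\EndFor
\State \Return $\hat U_1,\dots,\hat U_d$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\textsc{EchoSingle}$(q,\beta,\eta,\delta)$, with access to $E$ and $UE$}
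\begin{algorithmic}[1]
\State $\tilde U\gets I$; $M\gets\lceil\log_2(1/\eta)\rceil$
\For{$m=1,\dots,M$}
\State $\hat F\gets\textsc{Amplify}(UE\tilde U^\dagger,\beta,2^{-m},2^{m-M-2}\delta)$
\State $\hat E\gets\textsc{Amplify}(E,\beta,2^{-m},2^{m-M-2}\delta)$
\State $\hat y[Q,P]\gets\tilde U[Q,P]+\sum_R\tilde U[Q,R]\hat F[R,P]-\sum_R\hat E[Q,R]\tilde U[R,P]$ for $|P|=1$, $|Q|\le2$
\State $\tilde U\gets\textsc{Round}_q(\hat y,2^{-m})$
\EndFor
\State \Return $\tilde U$
\end{algorithmic}
\end{algorithm}

We deduce the theorem from Lemma~\ref{lm:single}, which in turn rests on the two subprocedures of Lemmas~\ref{lm:amp} and~\ref{lm:round}.

\begin{lemma}[\textsc{EchoSingle} suppresses the echo error]\label{lm:single}
There are absolute constants $c_0\in(0,1)$ and $\kappa\ge1$ with the following property. Let $q\in\{2,\infty\}$, let $U$ be a layer, and let $E$ be a unitary such that
\begin{itemize}
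\item[(E1)] $\nm{EQE^\dagger-Q}_2\le c_0$ whenever $|Q|\le2$;
\item[(E2)] for every layer $U'$, the unitary $U'EU'^\dagger$ has a profile with $|a|_q\le\mu$.
\end{itemize}
For $0<\beta\le c_0$ and $0<\eta<1$, \textsc{EchoSingle} uses $E$ and $UE$ a total of $O(\beta^{-2}\eta^{-1}\log(n/\delta))$ times. With probability $1-\delta$, its output satisfies $|e(U,\hat U)|_q\le\kappa(\eta+\beta\mu)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We maintain $|e(U_k,\hat U_k)|_q\le\eta_0$ by induction on $k$, using the accuracy parameter $\eta_0/(2\kappa)$. It suffices to verify (E1) and (E2) with $\beta\mu\le\eta_0/(2\kappa)$. The total cost is then $O(d\beta^{-2}\eta_0^{-1}\ell)$.

(a) Take $q=2$ and $\eta_0=c\epsilon/(nd)$. By \eqref{eq:echo2}, every unitary conjugate of $E$ is within $f=3d\sqrt n\,\eta_0\le3c$ of a phase in the $4$-norm. Condition (E1) holds because $2f\le c_0$. Lemma~\ref{lm:profile}(i) gives (E2) with
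\[
\mu=3d\eta_0+18nd^2\eta_0^2\le21d\eta_0 .
\]
So $\beta=c/d$ works. By Lemma~\ref{lm:global}, the total error is at most $2nd\eta_0\le\epsilon$.

(b) Take $q=\infty$ and $\eta_0=c\eta$. By \eqref{eq:echoinf}, $\nm{[O,E]}\le4\eta_0L\le c_0$ for every two-qubit operator $O$ of norm one. This gives (E1). It also gives (E2) with the profile $e(U'EU'^\dagger,I)$ and $\mu=4\eta_0L$. So $\beta=c/L$ works.

(c) Take $q=\infty$, $\eta_0=c\gamma$ and $\beta=c_0$, and round to layers over $G$. If the earlier layers are exact, then $E$ is a phase and $\mu=0$. The output satisfies $|\hat U_k[Q,P]-U_k[Q,P]|\le2\eta_0$ for $|P|\le2$. Corresponding reduced Choi matrices are therefore closer than $\gamma$, and hence equal. These matrices contain every nonzero entry with $|P|=1$. Thus $e(U_k,\hat U_k)=0$, and layer $k$ is exact as well.

Each query is accompanied by at most $d+O(1)$ verifier layers, which gives the execution time.
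\end{proof}

\begin{lemma}[\textsc{Amplify} adapts to an unknown profile]\label{lm:amp}
Let $\beta,\eta\in(0,1)$, and let $W$ have a profile $a$, which need not be known. The procedure $\textsc{Amplify}(W,\beta,\eta,\delta)$ below uses $W$ a total of $O(\beta^{-2}\eta^{-1}\log(n/\delta))$ times. With probability $1-\delta$, its estimates satisfy
\[
|\hat W[Q,P]-W[Q,P]|\lesssim\eta+\beta\big(a(P)+a(Q)\big)\qquad\text{for all }|P|,|Q|\le4 .
\]
\end{lemma}
\begin{proof}
Let $\Phi=\Phi_W$ and $\xi=\max(\beta^2,\eta)$. Let $T_*$ be the least power of two with $T_*\ge\xi/\eta$. For each $T=1,2,4,\dots,T_*$, repeat the following experiment. Prepare each qubit in a uniformly random Pauli eigenstate. Apply $SWS$ a total of $T$ times, with a fresh $S$ each time. Measure each qubit along a uniformly random Pauli axis.

We process the data as in overlapping tomography~\cite{CW,LYJY}. If the input axes match $Q$ and the output axes match $P$ on their supports, record $3^{|P|+|Q|}$ times the product of the corresponding signs. Otherwise record $0$. This variable is bounded by $3^8$ and has mean $\ip Q{\Phi^TP}$. By Hoeffding's inequality, $O(\xi^{-2}\log(nT_*/(T\delta)))$ repetitions estimate all $O(n^8)$ means within $\xi$, except with probability $\delta T/(2T_*)$. Summed over $T$, the failure probability is at most $\delta$, and the cost is $O(T_*\xi^{-2}\log(n/\delta))$, as required.

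Fix $P$ and $Q$. Let $z=\ip Q{(\Phi-1)P}$ and $\alpha=\sqrt{a(P)a(Q)}$. Let $z_T$ be the estimated mean minus $\ip QP$, divided by $T$. We have
\[
\Phi^T-1-T(\Phi-1)=(\Phi-1)\Big(\sum_{0\le u<v<T}\Phi^u\Big)(\Phi-1).
\]
Move the left factor onto $Q$ by taking its adjoint, and use that $\Phi$ is a contraction. This gives
\[
|z_T-z|\le\xi/T+(T-1)\alpha^2 .
\]
We select the scale by Lepski's rule~\cite{Lep}. Intersect the intervals $[z_T-2\xi/T,\,z_T+2\xi/T]$ in order of increasing $T$, for as long as the intersection stays nonempty. Output a point $\hat z$ of the last nonempty intersection.

Let $T_0$ be the largest scale with $T_0=1$ or $T_0^2\alpha^2\le\xi$. All intervals up to $T_0$ contain $z$, so $|\hat z-z|\le4\xi/T_0$. If $T_0=T_*$, this is at most $4\eta$. Otherwise $T_*>1$, so $\xi=\beta^2$ and $2T_0\alpha>\beta$, and the error is at most $8\beta\alpha\le4\beta(a(P)+a(Q))$. By \eqref{eq:twirl}, $\hat W[Q,P]=2^{|QP|}(\hat z+\ip QP)$ has the claimed accuracy.
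\end{proof}

\begin{lemma}[\textsc{Round} finds a nearby layer]\label{lm:round}
Let $U$ be a layer, and suppose $|\hat y[Q,P]-U[Q,P]|\le b(P)+b(Q)$ for all $|P|=1$ and $|Q|\le2$, where $b\in[0,\infty)^n$ is unknown. In time $\mathrm{poly}(n,1/\eta)$, one can compute a layer $U'=\textsc{Round}_q(\hat y,\eta)$ with $|e(U,U')|_q\lesssim|b|_q+\eta$. If $U$ is over a known finite set $G$, then $U'$ can be chosen over $G$, in time also polynomial in $|G|$.
\end{lemma}
\begin{proof}
Clip $\hat y$ to $[-1,1]$. Let $x$ and $x'$ be the tables of $U$ and $U'$ on these indices. For $q=2$, choose $U'$ to minimize the sum of squares of $x'-\hat y$, up to an additive $n\eta^2$. For $q=\infty$, minimize the largest absolute entry, up to $\eta$. Column $P$ of $x'$ depends only on the block containing $\supp P$ and on its gate. So we find the best gate for each possible block by searching a net of mesh $\mathrm{poly}(\eta/n)$, or $G$. We then solve a minimum-weight or bottleneck matching problem with singletons allowed.

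For $\supp P=\{j\}$, column $P$ of $x'-x$ vanishes unless $Q$ is supported in the block of $j$ in $U$ or in its block in $U'$. Call the set of these positions $\mathcal J$. It has at most $32$ positions per column, so $e_j(U,U')$ is at most $32$ times the largest absolute entry of $x'-x$ in the three columns at $j$. For $q=\infty$, the triangle inequality finishes the proof.

For $q=2$, expanding the squares gives, in Euclidean norm,
\[
\nm{x'-x}^2\le2\nm{x'-x}\,\nm{(\hat y-x)|_{\mathcal J}}+n\eta^2 .
\]
Each $b_i$ enters the error bound at only $O(1)$ positions of $\mathcal J$, because both layouts are matchings. Hence $\nm{(\hat y-x)|_{\mathcal J}}\lesssim\sqrt n\,|b|_2$, and so $\nm{x'-x}\lesssim\sqrt n\,(|b|_2+\eta)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:single}]
The failure probabilities sum to at most $\delta$. The cost is of order $\sum_{m\le M}\beta^{-2}2^m(\log(n/\delta)+M-m+2)$, which is the stated bound. Assume that all calls succeed.

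Let $e=e(U,\tilde U)$ at the start of round $m$. By (E2) and Lemma~\ref{lm:profile}(ii), the unitaries $E$ and $F=UE\tilde U^\dagger$ have a common profile $a$ with $|a|_q\le3\mu+|e|_q$. Since $UE=F\tilde U$, Eq.~\eqref{eq:comp} shows that exact entries in line~5 would give the table $y$ of \eqref{eq:y}. Each sum in line~5 has at most $256$ nonzero terms. Each $R$ that occurs has weight at most four and lies in the blocks of $\tilde U$ that meet $\supp Q$ or $\supp P$.

Let $\tilde s(j)$ be the block of $j$ in $\tilde U$. By Lemma~\ref{lm:amp}, Eq.~\eqref{eq:bias} and (E1), the hypothesis of Lemma~\ref{lm:round} holds with
\[
b_j\lesssim c_0e_j+2^{-m}+\beta\sum_{i\in\tilde s(j)}a_i .
\]
Write $r_m$ for $|e(U,\tilde U)|_q$ after round $m$. Then
\[
r_m\le\kappa'\big((c_0+\beta)r_{m-1}+2^{-m}+\beta\mu\big),
\]
where $\kappa'\ge1$ is absolute and independent of $c_0$. Put $c_0=1/(8\kappa')$, so that the coefficient of $r_{m-1}$ is at most $1/4$. Since $r_0\le2$, we obtain $r_M\lesssim2^{-M}+\beta\mu$.
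\end{proof}

\section{Noise and Optimality}
\subsection{Noisy Circuits}
A circuit has \emph{noise $p$} if each gate is replaced by a channel on the same block, within diamond distance $p$ of the gate and identical in every run. Let $\mathcal U_k$ be the noisy version of $U_k$. We allow noise $p$ both in the device and in the verifier's inverse layers.

\begin{theorem}[Noisy layers]\label{thm:noise}
Suppose that $p\le c/L$ and that single-qubit Pauli preparations and measurements are exact. Let $0<\eta\le1/L$. For arbitrary gates and unknown layout, $O(d\eta^{-2}\log(nd/\delta))$ experiments with one query each achieve the following with probability $1-\delta$. They estimate every four-qubit reduced Choi matrix of every $\mathcal U_k$ within trace distance $\eta$. They also yield unitary layers with $|e(U_k,\hat U_k)|_\infty\lesssim\eta+p$.
\end{theorem}
\begin{proof}
For a channel $\mathcal W$, put $\mathcal W[Q,P]=\ip Q{\mathcal W^*P}$. Eq.~\eqref{eq:comp} remains valid. Let $\xi=c\eta$. We maintain $|e(U_l,\hat U_l)|_\infty\le\kappa_1(\xi+p)$ for an absolute constant $\kappa_1$.

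Let $\mathcal R_l$ implement $\hat U_l^\dagger$, and define the noisy echo by $\mathcal E_l=\mathcal U_l\mathcal E_{l-1}\mathcal R_l$ with $\mathcal E_0=\mathrm{id}$. Adjoint channels are unital and contract the operator norm, so
\[
\nm{\mathcal E_l^*O-O}\le\nm{(\mathcal E_{l-1}^*-1)\,\mathcal U_l^*O}+\nm{\mathcal R_l^*\,\mathcal U_l^*O-O}.
\]
Replace the relevant noisy gates by their unitaries and apply Lemma~\ref{lm:global}. This bounds the last term by $(3p+2\kappa_1(\xi+p))|\supp O|\,\nm O$. Summing over the light cone, $\mathcal E=\mathcal E_{k-1}$ satisfies
\[
|\mathcal E[Q,R]-\ip QR|\le2^{-10}\qquad(|R|\le4)
\]
when $c$ is small in terms of $\kappa_1$.

Estimate the entries of $\mathcal E$ and $\mathcal A=\mathcal U_k\mathcal E$ with both weights at most four, within $\xi$. The experiment of Lemma~\ref{lm:amp}, with $T=1$ and no twirl, does so with $O(\xi^{-2}\log(nd/\delta))$ queries and failure probability $\delta/d$.

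Fix $P$ with $|P|\le2$. The vector $x=\mathcal U_k[\cdot,P]$ has entries in $[-1,1]$ and is supported on the strings of some set of at most four qubits. It solves $\sum_R\mathcal E[Q,R]x_R=\mathcal A[Q,P]$. By linear programming over each such set, find a vector $x'$ of the same form that solves the estimated equations for $|Q|\le4$ within $257\xi$. One exists, since $x$ qualifies. Then $z=x'-x$ has at most $512$ nonzero entries, and $|\sum_R\mathcal E[Q,R]z_R|\le514\xi$. For the $Q$ maximizing $|z_Q|$, we get $|z_Q|\le514\xi+|z_Q|/2$.

So all these entries of $\mathcal U_k$ are known within $1028\xi$, which gives the Choi matrices. For $|P|=1$, the estimates are within $1028\xi+p$ of $U_k[Q,P]$. Lemma~\ref{lm:round} with $q=\infty$ and accuracy $\xi$ now supplies $\hat U_k$. The resulting constant $\kappa_1$ depends on neither $k$ nor $c$.
\end{proof}

\subsection{Query Complexity}
\begin{theorem}[Lower bounds]\label{thm:lower}
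Let $d\ge4$. Consider adaptive verifiers with unlimited quantum memory that succeed with probability $2/3$. Even for noiseless single-qubit gates:
\begin{itemize}
\item[(a)] total error $\epsilon\le d/200$ requires $\Omega(nd^2/\epsilon)$ queries;
\item[(b)] achieving $\max_kD(V_k,\hat V_k)\le\epsilon$, where $\epsilon\le1/400$, requires $\Omega(nd/\epsilon)$ queries;
\item[(c)] for each $\gamma\le1/2$, exact reconstruction over some $\gamma$-separated set requires $\Omega(d/\gamma)$ queries.
\end{itemize}
These bounds hold even if only queries with $k>d/2$ are counted.
\end{theorem}
\begin{proof}
We use the adversary method~\cite{Amb}. Let $m=\lfloor d/4\rfloor\ge d/7$, and draw $x\in\{\pm1\}^{m\times n}$ uniformly. Put $A_l=\exp(i\theta\sum_jx_{lj}Z_j)$. The last $2m$ layers are $A_1,A_1^\dagger,\dots,A_m,A_m^\dagger$, and all others are $I$. Each prefix is $I$ or a single $A_l$.

Purify the verifier, and let $\psi_x$ be its final state. Let $N_l(x)$ be the expected number of queries to $A_l$, so that $\sum_lN_l(x)\le N$. Suppose $x'$ differs from $x$ only at $(l,j)$. If a query selects $A_l$ with probabilities $u$ and $u'$ in the two runs, it changes their inner product by at most $2\theta\sqrt{uu'}\le\theta(u+u')$. Thus $1-|\langle\psi_x|\psi_{x'}\rangle|\le\theta(N_l(x)+N_l(x'))$. Averaged over $x,l,j$, the trace distance of the two final states is at most $2\sqrt{\theta N/m}$. If $N\le m/(400\theta)$, any guess of $x$ therefore has an expected fraction of at least $0.45$ wrong bits.

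For (a), take $\theta=20\epsilon/(mn)$, so that $2\theta n\le\pi/2$. Two choices of $A_l$ at Hamming distance $h$ satisfy $D\ge\sin(2\theta h)\ge\theta h$. Decode the estimate of each $A_l$ to the nearest choice. On success, at most $2\epsilon/\theta=mn/10$ bits are wrong. The expected wrong fraction is then at most $0.4$, so $N>m^2n/(8000\epsilon)$.

For (b), prefix error $\epsilon$ implies total error at most $2d\epsilon$. For (c), use $G=\{I,e^{\pm i\theta Z}\}$ with $\sin\theta=\gamma$. Exact reconstruction has expected wrong fraction at most $1/3$, so $N>m/(400\theta)$.
\end{proof}

\begin{theorem}[The optimal rate at high precision]\label{thm:opt}
Suppose the device is noiseless and, for each $k$, the verifier knows a graph $\Gamma_k$ with $O(n)$ edges that contains all two-qubit blocks of $U_k$. Let $0<\epsilon\le1$. With unrestricted quantum memory and processing,
\[
O\big((nd/\epsilon+n^2d^6)\log^5(nd)\log(2/\delta)\big)
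\]
queries suffice to output layers with $\max_kD(V_k,\hat V_k)\le\epsilon$, with probability $1-\delta$.
\end{theorem}

The proof is in the Appendix. For $d\ge4$ and $\epsilon\le1/(nd^5)$, this matches Theorem~\ref{thm:lower}(b) up to logarithms.

\section{Discussions \& Related Work}
The interruptible model, the use of the learned inverse, and the ancilla-free Pauli experiments come from~\cite{LYJY}. Theorems~\ref{thm:main} and~\ref{thm:noise} answer its question on continuous gates and, for weak gate noise, its question on noisy devices.

Three gaps remain. The efficient algorithm exceeds the lower bound by a factor $d^2\log(nd/\delta)$, and Theorem~\ref{thm:opt} closes the gap in $d$ only under its extra hypotheses. For deep all-to-all circuits with continuous gates, we do not know whether constant local accuracy is possible with $\mathrm{poly}(d,\log n)$ queries. Our noise model excludes drift, crosstalk between blocks, and errors in preparation and measurement.

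Without interruption, Huang et al.~\cite{HLB} learn constant-depth circuits with $O(n^2\epsilon^{-2}\log n)$ samples. He et al.~\cite{He} reach Heisenberg scaling for such circuits when $\epsilon$ is exponentially small in $n$. Individual gates can be recovered for random brickwork circuits of logarithmic depth~\cite{FGZ,AHS}, and for shallow all-to-all circuits with suitable light cones~\cite{KW}. These works use weaker access than ours, while Theorem~\ref{thm:main} covers every layered circuit at every depth. Mirror circuits~\cite{Pro} use an echo to estimate the fidelity to a known target, without reconstructing the gates.

Several of our tools are borrowed. Halving the error by cancelling the current estimate is used by Haah et al.~\cite{HKOT} for general unitaries, and by Bakshi et al.~\cite{BLMT} for local Hamiltonians of unknown structure. Random Pauli insertions for Heisenberg-limited learning appear in~\cite{HTFS}. The local-Hamiltonian results do not apply directly here, because the echo need not have a local generator. The additional step is Lemma~\ref{lm:single}, which suppresses a small nonlocal echo by any desired factor $\beta$ and keeps the $1/\eta$ scaling. The Appendix uses Jordan's gradient estimation~\cite{Jor}, applied to tomography in~\cite{ACGN}, together with estimates from convex geometry~\cite{BK,Mil}.

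\section{Appendix}
We prove Theorem~\ref{thm:opt}. Measure the distance between circuits by $\max_kD(V_k,V_k')$, and call a circuit \emph{admissible} if its two-qubit blocks lie in the graphs $\Gamma_k$. Constants may depend on the ratio of edges to vertices. Suppose we know a layered circuit $\hat C$ within distance $\rho$ of the device, where
\[
\rho\le\rho_0=\frac{c}{nd^2\log^4(nd)} .
\]
We show how to halve $\rho$.

\subsection{Linearizing the Circuit}
Let $\mathcal P_l$ consist of the nonidentity strings supported on the union of the blocks of $\hat U_l$ that meet one vertex or one edge of $\Gamma_l$. Then $|\mathcal P_l|=O(n)$. For a real vector $\theta=(\theta_{l,P})$, define
\[
H_k(\theta)=\sum_{l\le k}\sum_{P\in\mathcal P_l}\theta_{l,P}\,\hat V_l^\dagger P\hat V_l .
\]

\begin{lemma}\label{lm:lin}
Every admissible circuit within $\rho$ of $\hat C$ has a vector $\theta$ and phases $\phi_k$ such that, for all $k$ and in operator norm,
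\[
\nm{H_k(\theta)}=O(\rho),\qquad J_k:=\hat V_k^\dagger V_k=e^{i\phi_k}\big(I+iH_k(\theta)\big)+O(d\rho^2).
\]
\end{lemma}
\begin{proof}
Choose the phases of the layers so that $\nm{J_k-I}\le\rho$ for all $k$. We have $J_l=\hat V_l^\dagger W_l\hat V_lJ_{l-1}$, so $W=W_l$ satisfies $\nm{W-I}\le2\rho$. Let $e=e(U_l,\hat U_l)$. Let $N_j$ be the union of the blocks of $\hat U_l$ that meet the block of $j$ in $U_l$. If $\supp P=\{j\}$, then $W^\dagger PW$ is supported on $N_j$.

We first show that $\sum_je_j=O(\rho)$. Let $P_j$ attain $e_j$. The unitary $P_jW^\dagger P_jW$ is supported on $N_j$ and has an eigenvalue $e^{i\alpha_j}$ with $e_j\le|\alpha_j|\le2\pi\rho$. Each $N_j$ meets at most $16$ of these sets. So $[n]$ splits into $O(1)$ classes in which the $N_j$ are disjoint and the $\alpha_j$ have one sign. Over any subset of a class, the product of these unitaries is $PW^\dagger PW$ with $P=\prod P_j$, which is within $4\rho$ of $I$. The corresponding sum of the $\alpha_j$ is an eigenphase, so it lies within $2\pi\rho$ of $2\pi\mathbb Z$. Adding one term at a time, the sum can never leave $[-2\pi\rho,2\pi\rho]$. This proves the claim.

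Next, $(1-\mathcal T_j)W=WM_j$, where $M_j=\frac14\sum_{\supp P=\{j\}}(I-W^\dagger PWP)$ is supported on $N_j$ and has norm at most $e_j$. Telescoping gives
\[
W=zI+\sum_j\mathcal T_1\cdots\mathcal T_{j-1}(WM_j)=zI+\sum_j\mathcal T_1\cdots\mathcal T_{j-1}M_j+O(\rho^2).
\]
The maps $\mathcal T_i$ do not enlarge supports, and the Hermitian part of $W-I$ is $O(\rho^2)$. Hence $W_l-I$ is within $O(\rho^2)$ of $i$ times a real combination of $I$ and $\mathcal P_l$.

Finally, sum $J_l-J_{l-1}=\hat V_l^\dagger(W_l-I)\hat V_l+O(\rho^2)$ over $l\le k$. This gives $J_k=I+i\phi_kI+iH_k(\theta)+O(d\rho^2)$. Since $H_k$ is traceless and $d\rho\le1$, both $\phi_k$ and $\nm{H_k(\theta)}$ are $O(\rho)$, and the lemma follows.
\end{proof}

\subsection{Sharing the Queries among the Prefixes}
Let $B_k$ be the set of vectors $v$ for which some state $\sigma$ satisfies $v\cdot\theta=\Tr\sigma H_k(\theta)$ for all $\theta$. It is compact and convex, and it contains $0$. Its width
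\[
w_k(\theta)=\max_{v,v'\in B_k}(v-v')\cdot\theta
\]
is a seminorm with $\nm{H_k(\theta)}\le w_k(\theta)$. We work in the span of all the $B_k$, whose dimension is $r=O(nd)$. Projecting $\theta$ onto this span changes no $H_k(\theta)$. Fix one such vector for each circuit in Lemma~\ref{lm:lin}. These vectors form a bounded set.

We use the following result of Bizeul and Klartag~\cite[Cor.~1.7 and Eq.~(10)]{BK}, whose second half is due to E.~Milman~\cite{Mil}. Suppose the uniform measure on a convex body $K\subset\mathbb R^r$, $r\ge2$, has mean zero and identity covariance. Then a standard Gaussian vector $g$ satisfies
\begin{equation}\label{eq:MM}
\E\inf\{s\ge0:g\in sK\}\lesssim\log r,\qquad \E\max_{v\in K}v\cdot g\lesssim r\log^2r .
\end{equation}

For a probability vector $\lambda\in\mathbb R^d$, let $B(\lambda)=\sum_k(\lambda_k+1/d)B_k$. This is a convex body, and its covariance $\Sigma_\lambda$ is continuous in $\lambda$. So is $u_k(\lambda)=\E\,w_k(\Sigma_\lambda^{-1/2}g)$. Widths add under Minkowski sums, so \eqref{eq:MM} gives $\sum_k\lambda_ku_k(\lambda)\le u_*$ for all $\lambda$, with $u_*=O(r\log^2r)$.

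Thus every $\lambda$ lies in the closed set $\{u_k\le u_*\}$ for some $k$ with $\lambda_k>0$. By the Knaster--Kuratowski--Mazurkiewicz lemma, closed subsets of a simplex with this covering property have a common point. Fix such a point $\lambda$, and write $B$, $\bar v$ and $\Sigma$ for its body, centroid and covariance.

\subsection{Measurement and Reconstruction}
By \eqref{eq:MM} and Markov's inequality, there is $s=O(\log r)$ such that the Gaussian $\mathcal N(\bar v,\Sigma/s^2)$ has mass at least $1-10^{-4}$ in $B$. Prepare a register $|v\rangle$ whose wavefunction is the square root of this density. Let $T$ be a large constant times $nd\log^4(nd)/\rho$, and put $T_k=\lceil T(\lambda_k+1/d)\rceil$. Then $\sum_kT_k=O(T)$.

Partition $B$ into finitely many cells, so small that $Tv\cdot\theta$ varies by at most $10^{-3}$ on a cell for every possible $\theta$. Treat the complement of $B$ as one more cell. Because $0\in B_k$, we have $TB\subseteq\sum_kT_kB_k$. So a representative $v$ of each cell of $B$ admits states $\sigma_k$ with
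\[
\sum_kT_k\Tr\sigma_kH_k(\theta)=Tv\cdot\theta\qquad\text{for all }\theta .
\]
Choose arbitrary states for the extra cell. Controlled on the cell, prepare $T_k$ purifications of each $\sigma_k$. Apply $J_k$ to each copy, using one ordinary query followed by $\hat V_k^\dagger$. Undo the preparation, and measure $|v\rangle$ in the Fourier basis. Only the cell label interacts with the other registers, so this is a finite-dimensional protocol ending in a POVM.

By Lemma~\ref{lm:lin}, $\Tr\sigma_kJ_k=\exp(i\phi_k+i\Tr\sigma_kH_k(\theta))+O(d\rho^2)$, and these numbers have modulus at most one. On a cell of $B$, the work registers therefore return to their initial state with amplitude $e^{iTv\cdot\theta}+O(Td\rho^2)$, up to a phase independent of the cell. Since $\rho\le\rho_0$, the quantity $Td\rho^2$ is as small a constant as we wish. The final state is thus within $0.05$ of the Gaussian wavefunction multiplied by $e^{iTv\cdot\theta}$.

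For that ideal state, the Fourier outcome divided by $T$ is distributed as
\[
\hat\theta=\theta+\frac{s}{2T}\Sigma^{-1/2}g .
\]
By Gaussian concentration, a seminorm of $g$ exceeds $1+x$ times its mean with probability at most $e^{-x^2/\pi}$. A union bound over $k$ shows that, in the actual experiment and with probability at least $0.9$,
\[
\max_kw_k(\hat\theta-\theta)=O\big(su_*\sqrt{\log(2d)}/T\big)\le\rho/20 .
\]
Output any admissible circuit within $\rho$ of $\hat C$ whose vector $\theta'$ satisfies $\max_kw_k(\hat\theta-\theta')\le\rho/20$, or $\hat C$ if there is none. On the event above, the device itself qualifies. By Lemma~\ref{lm:lin}, the output is then within $\rho/10+O(d\rho^2)\le\rho/6$ of the device.

Repeat $O(\log(2/\delta'))$ times, and select an output within $\rho/3$ of more than half of the outputs. With probability $1-\delta'$, such an output exists and is within $\rho/2$ of the device.

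To start, apply Theorem~\ref{thm:main}(a) with error $\rho_0$ and failure probability $\delta/2$. This costs $O(n^2d^6\log^4(nd)\log(nd/\delta))$ queries. Then halve $\rho$ until $\rho\le\epsilon$, using $\delta'=2^{-i-1}\delta$ in the $i$-th stage from the end. These stages cost $O(nd\,\epsilon^{-1}\log^4(nd)\log(2/\delta))$ queries in total, which proves Theorem~\ref{thm:opt}. \qed

\end{document}
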